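# The Limits of Convex Methods in Two Sector Growth with Nonconvex Labor Services

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tarafdar proposes to solve economies with nonconvexities by the classical Lagrangian and envelope theorems. One of her applications is a two sector Cobb-Douglas growth model with convex-concave labor services, equal capital shares and full depreciation. We study this model with isoelastic utility, on invariant intervals where optimal paths are unique. If the intertemporal elasticity of substitution is at most one, the optimal policy is increasing. If it exceeds one, then for every discount factor and every Lipschitz self-map $F$ of an interval there is a convex-concave labor service function for which the third iterate of the policy, restricted to an interval, is conjugate to $F$. The number three cannot be lowered: the envelope theorem gives restrictions on the first and second iterates that hold for all labor service functions. In particular, three-cycles and arbitrarily large topological entropy occur at every discount factor, which is impossible under the usual concavity assumptions. In the smooth examples the classical Lagrangian has a duality gap, even locally and under the linear independence constraint qualification.

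## 1 Introduction

Growth theory has often found that nonconvexities leave the shape of optimal paths intact. With one sector and a convex-concave production function, optimal paths are still monotone (Dechert and Nishimura [5], Kamihigashi and Roy [7]). Prescott, Rogerson and Wallenius [16] place the nonconvexity elsewhere, in the function that turns hours into labor services. Tarafdar [18, Section 4.2] puts such a function into a two sector model with logarithmic utility. The example illustrates a general program, which is to treat nonconvex problems with the two tools of convex ones, an exact classical Lagrangian and an envelope theorem.

Exactness of the Lagrangian [18, Theorem 6] cannot hold in the stated generality.[^1] The maximum of $a^2$ over $a\in[0,1]$ subject to $a\le s$ is $s^2$, while the dual value is $s$. This familiar example says nothing about the growth model, however. There the technology is Cobb-Douglas and the only free object is one increasing function of hours. It is natural to hope that the conclusions of the convex theory survive in so rigid a setting.

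In this paper we show how far that hope is justified. Let $\alpha$ be the capital share, $\delta$ the discount factor and $c^\gamma/\gamma$ the utility function, so that the intertemporal elasticity of substitution is $1/(1-\gamma)$. Consider an invariant interval on which optimal paths are unique, and let $h$ be the optimal policy.

- If $\gamma\le0$, then $h$ is increasing, whatever the labor services (Proposition 2).
- If $0<\gamma<1$, then $h$ has only one fixed point, and $h^2$ cannot fold an invariant interval over itself with more than $2/(\alpha\delta^2)$ full decreasing branches (Proposition 3 and Theorem 5).
- If $0<\gamma<1$, then for each $\alpha$ and $\delta$, every Lipschitz interval map is conjugate to a restriction of $h^3$ for some convex-concave labor service function (Theorem 9).

Thus logarithmic utility lies exactly at the boundary of the well-behaved region. Beyond it, the envelope theorem restricts the first two iterates, and no Lipschitz dynamics can be excluded from the third.

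The closest earlier work is on inverse problems for concave programs. Boldrin and Montrucchio [3] show that every $C^2$ map is an optimal policy for some return function $U(k,k')$ if $\delta$ is small, and Mitra and Sorger [11] treat Lipschitz maps. Some impatience is unavoidable there. Under the usual concavity assumptions a three-cycle requires $\delta<(3-\sqrt5)/2$ (Mitra [9], Nishimura and Yano [15]), and topological entropy is at most $\ln(1/\delta)$ (Montrucchio and Sorger [12], Mitra [10]). The chaotic policies known for $\delta$ near one (Nishimura, Sorger and Yano [13], Nishimura and Yano [14]) therefore have small entropy. Labor supply has also been studied as a source of complex dynamics. Kamihigashi [6] does so for indivisible labor. Sorger [17] uses income effects in a convex one sector model, and obtains chaos in an example with strong discounting.

If arbitrary nonconcave returns are allowed, the inverse problem is trivial: take $U=-(k'-h(k))^2$. Our problem is to work with the primitives of [18], where only a function of one variable can be chosen and $\alpha,\delta,\gamma$ are given. We borrow from [3] and [11] the idea of choosing the value function first. The new step is to use the intercept of the tangent to the value function as the state variable. In that variable the envelope condition becomes linear and can be solved explicitly.

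Section 2 sets out the model. Section 3 proves the restrictions and then gives the construction. Section 4 applies it to cycles, entropy and Lagrangian duality. Three proofs are deferred to the Appendix.

[^1]: Formula (3.1.1) of [18] sets the Lagrangian to $-\infty$ off the feasible set. Read literally, this closes the gap with zero multipliers. We use the reading under which the Lagrangian is a penalization, so that it is maximized without the dualized constraints.

## 2 Mathematical Preliminaries

### 2.1 Maps and Functions

We write $h^t$ for the $t$-th iterate of $h$. Continuous maps $f:J\to J$ and $F:[0,1]\to[0,1]$ are *conjugate* if $f\circ\varphi=\varphi\circ F$ for a homeomorphism $\varphi:[0,1]\to J$. A *full decreasing branch* of $f$ is a compact subinterval on which $f$ is strictly decreasing and which $f$ maps onto $J$. Conjugate maps have the same number of such branches.

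We use two classical results.

*Danskin's theorem* [4]. Let $Z$ be a compact metric space, and let $\Pi(x,\zeta)$ and $\partial_x\Pi(x,\zeta)$ be continuous on $(0,\infty)\times Z$. Then $\max_{\zeta\in Z}\Pi(x,\zeta)$ is differentiable wherever the maximizer is unique, with derivative $\partial_x\Pi$ at the maximizer.

*Banach's theorem* [1]. A continuous function of bounded variation on a compact interval takes almost every value only finitely often.

### 2.2 The Economy

In each period the planner assigns a share $\theta_t\in[0,1]$ of capital to the investment sector and $l_t\in[0,1]$ hours to the consumption sector. Given $k_0>0$, the problem is to maximize $\sum_{t\ge0}\delta^tu(c_t)$ subject to

$$c_t=\big((1-\theta_t)k_t\big)^\alpha g(l_t)^{1-\alpha},\qquad k_{t+1}=(\theta_tk_t)^\alpha(1-l_t)^{1-\alpha}. \tag{2.2.1}$$

We denote its value by $V(k_0)$ and maintain the following throughout.

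**Assumption 1:** *(a) $\alpha,\delta\in(0,1)$. (b) $u(c)=c^\gamma/\gamma$ with $\gamma<1$, where $\gamma=0$ means $u(c)=\ln c$. (c) The labor service function $g:[0,1]\to[0,\infty)$ is continuous and strictly increasing, and $g(0)=0$.*

We call $g$ *convex-concave* if it is convex on $[0,\bar l]$ and concave on $[\bar l,1]$ for some $\bar l\in(0,1)$. The example of [18] has $\alpha=1/2$, $\gamma=0$ and a particular convex-concave $g$.

A nondegenerate compact interval $I\subset(0,\infty)$ is *regular* if from every $k\in I$ there is exactly one optimal capital path, and this path stays in $I$. The optimal policy is then a map $h:I\to I$.

Following the two-stage procedure of Benhabib and Nishimura [2], define the *frontier*

$$T(z)=\max\{(1-\theta)^\alpha g(l)^{1-\alpha}:\ \theta^\alpha(1-l)^{1-\alpha}=z\},\qquad 0\le z\le1 .$$

It is continuous and decreasing, positive on $[0,1)$ and zero at $1$. The planner chooses $z_t\in[0,1]$ and obtains $k_{t+1}=z_tk_t^\alpha$ and $c_t=T(z_t)k_t^\alpha$. Feasible paths are bounded by $\max(1,k_0)$, and a constant $z\in(0,1)$ gives a finite payoff.

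For $\gamma\ne0$ we put

$$x=k^\gamma,\qquad \zeta=z^\gamma,\qquad R(\zeta)=T(z)^\gamma,\qquad W(x)=\gamma V(k),\qquad d=\alpha\delta .$$

When $0<\gamma<1$ the Bellman equation is

$$W(x)=\max_{0\le\zeta\le1}\ \{x^\alpha R(\zeta)+\delta W(\zeta x^\alpha)\}, \tag{2.2.2}$$

and we keep the letters $h$ and $I$ in the variable $x$. For a fixed sequence of controls, $x_t$ is proportional to $x_0^{\alpha^t}$. The payoff therefore has the form

$$\Pi(x_0,\zeta_0,\zeta_1,\dots)=\sum_{t\ge0}C_t\,x_0^{\alpha^{t+1}}, \tag{2.2.3}$$

where the $C_t\ge0$ depend only on the controls.

Our envelope theorem is stated in terms of

$$E(x)=xW'(x),\qquad N(x)=W(x)-xW'(x).$$

Thus $N(x)$ is the intercept of the tangent to $W$ at $x$.

**Proposition 1** *Let $0<\gamma<1$ and let $I$ be regular. On $I$, the policy $h$ is continuous, $W$ is $C^1$, $N$ has bounded variation, and*

$$E\ge d\,E\circ h,\qquad \alpha W-E=d\,N\circ h,\qquad (1-\alpha)W=N-d\,N\circ h. \tag{2.2.4}$$

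**Proof.** The series (2.2.3) and its derivative in $x_0$ are continuous on $(0,\infty)\times[0,1]^{\mathbb N}$. For $x_0\in I$ the maximizing sequence is unique, and hence continuous in $x_0$. So $h$ is continuous, and Danskin's theorem shows that $W$ is $C^1$ on $I$, with $E(x_0)=\sum_t\delta^t\alpha^{t+1}c_t^\gamma$ along the optimal path.

It follows that $E=\alpha c_0^\gamma+dE\circ h$. Together with $W=c_0^\gamma+\delta W\circ h$, this gives (2.2.4). Finally, (2.2.3) is convex in $\ln x_0$, and so is its maximum $W$. Hence $E$ is nondecreasing and $N=W-E$ has bounded variation. ■

## 3 Labor Services and Optimal Dynamics

### 3.1 Elasticity at Most One

The logarithmic case of the next result is the familiar closed form solution. We record it because the nonconvexity has no effect on it.

**Proposition 2** *(i) If $\gamma=0$, then $V(k)=\frac{\alpha}{1-\alpha\delta}\ln k+\text{const}$, and the set of optimal $z$ does not depend on $k$.*

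*(ii) If $\gamma<0$, and $z$ and $\tilde z$ are optimal at $k<\tilde k$ respectively, then $z\le\tilde z$.*

*In both cases $h$ is strictly increasing on every regular interval.*

**Proof.** Appendix. ■

### 3.2 Elasticity Above One: Restrictions

In the rest of the paper, $0<\gamma<1$.

**Proposition 3** *There is at most one $k>0$ from which the constant path is optimal.*

**Proof.** Suppose that $x$ and $\lambda x$ are two such states, with $\lambda\neq1$. Put $\phi(\lambda)=(1-\delta)\sum_t\delta^t\lambda^{\alpha^{t+1}}$. Using the controls of each state at the other gives

$$W(\lambda x)\ge\phi(\lambda)W(x),\qquad W(x)\ge\phi(1/\lambda)W(\lambda x).$$

Since $W>0$, we get $\phi(\lambda)\phi(1/\lambda)\le1$. But the Cauchy-Schwarz inequality gives $\phi(\lambda)\phi(1/\lambda)>1$. ■

The next theorem shows that uniqueness of optimal paths restores concavity of the value function on an interval that is mapped onto itself. No concavity of $g$ is assumed.

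**Theorem 4** *Let $I$ be regular with $h(I)=I$. Then on $I$ the function $N$ is strictly increasing, $W$ is strictly concave, and $\zeta(x)=h(x)/x^\alpha$ is nonincreasing.*

**Proof.** Choose $a,b\in I$ with $h(a)=\min I$ and $h(b)=\max I$. If $a<b$, then $h$ has one fixed point in $[\min I,a]$ and another in $[b,\max I]$, contrary to Proposition 3. So $b<a$.

Let $v$ be interior to $I$, let $x_0$ be the first point of $[b,a]$ with $h(x_0)=v$, and put $\zeta_0=\zeta(x_0)$. Consider

$$\Phi(x)=\frac{W(x)-\delta W(\zeta_0x^\alpha)}{x^\alpha}.$$

By (2.2.2) and uniqueness, $\Phi\ge R(\zeta_0)$ on $I$, with equality only where $\zeta(x)=\zeta_0$. Near $x_0$, (2.2.4) gives

$$x^{1+\alpha}\Phi'(x)=d\,\big[N(\zeta_0x^\alpha)-N(h(x))\big]. \tag{3.2.1}$$

For $x$ slightly below $x_0$ we have $\zeta_0x^\alpha<v<h(x)$, and therefore $\Phi(x)>\Phi(x_0)$. So $\Phi'$ is negative at points arbitrarily close to $x_0$ on its left. By (3.2.1),

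$$\text{there are } v^-<v<v^+ \text{ arbitrarily close to } v \text{ with } N(v^-)<N(v^+). \tag{3.2.2}$$

Suppose that $N(v_1)>N(v_2)$ for some $v_1<v_2$. By Banach's theorem, some level strictly between these values is taken only finitely often. At one of the points where it is taken, $N$ is above that level immediately to the left and below it immediately to the right. This contradicts (3.2.2). So $N$ is nondecreasing, and (3.2.2) also prevents it from being constant on an interval.

The derivative of $w(t)=tW(1/t)$ is $N(1/t)$, so $w$ is strictly concave. Hence so is $W(x)=xw(1/x)$.

Finally, suppose that $x<\tilde x$ and $\zeta=\zeta(x)<\tilde\zeta=\zeta(\tilde x)$. Optimality at the two states gives

$$\delta\int_\zeta^{\tilde\zeta}W'(tx^\alpha)\,dt\ \le\ R(\zeta)-R(\tilde\zeta)\ \le\ \delta\int_\zeta^{\tilde\zeta}W'(t\tilde x^\alpha)\,dt .$$

All arguments of $W'$ lie in $[h(x),h(\tilde x)]\subset I$, so this contradicts strict concavity. ■

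We can now bound the second iterate, uniformly over labor service functions.

**Theorem 5** *Let $I$ be regular, and let $J\subset I$ be a nondegenerate compact interval with $h^2(J)=J$. Then $h^2|_J$ has at most $2/(\alpha\delta^2)$ full decreasing branches.*

**Proof.** The interval $\bigcap_th^t(I)$ is regular, contains $J$ and is mapped onto itself. We may therefore assume that $h(I)=I$. For an interval $K=[v_1,v_2]\subset I$ put

$$\mu(K)=N(v_2)-N(v_1),\qquad \omega(K)=(1-\alpha)\big(W(v_2)-W(v_1)\big).$$

By Theorem 4, $\mu(K)>0$ when $K$ is nondegenerate. We claim that

$$\mu(K)\ge\alpha\delta^2\mu(h^2K)\quad\text{if } h \text{ increases on } K \text{ and decreases on } hK. \tag{3.2.3}$$

Indeed, the last identity in (2.2.4) gives

$$\omega(K)=\mu(K)-d\mu(hK)\le\mu(K),\qquad \omega(hK)=\mu(hK)+d\mu(h^2K)\ge d\mu(h^2K).$$

On $K$, Theorem 4 shows that $\ln h$ is a Lipschitz function of $\ln x$ with slope in $[0,\alpha]$. The derivative of $W$ with respect to $\ln x$ is $E$, and $E\circ h\le E/d$. Hence $\omega(hK)\le(\alpha/d)\,\omega(K)=\omega(K)/\delta$. These three inequalities prove (3.2.3).

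Full decreasing branches have disjoint interiors. On such a branch $K$ the map $h$ is strictly monotone, and on $hK$ it is strictly monotone in the opposite direction.

If $h$ increases on $K$, then $\mu(K)\ge\alpha\delta^2\mu(J)$ by (3.2.3). There are at most $1/(\alpha\delta^2)$ branches of this kind.

Now let $K_1,\dots,K_r$ be branches on which $h$ decreases, numbered so that $\mu(hK_1)$ is the smallest of the $\mu(hK_i)$. Since $h$ maps $hK_1$ increasingly onto $J$, there are intervals $K_i'\subset hK_1$ with disjoint interiors and $hK_i'=K_i$. Applying (3.2.3) to them,

$$\mu(hK_1)\ge\sum_i\mu(K_i')\ge\alpha\delta^2\sum_i\mu(hK_i)\ge r\alpha\delta^2\mu(hK_1).$$

So $r\le1/(\alpha\delta^2)$ as well. ■

### 3.3 Elasticity Above One: The Construction

Inequality (3.2.3) limits the stretching produced by one increasing step followed by one decreasing step. We show that a second decreasing step removes the limit. The construction goes from a map to a frontier, and from the frontier to labor services. We begin with the latter passage. Put

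$$\nu=\frac1{1-\alpha},\qquad \rho=\frac{\gamma(1-\alpha)}{1-\alpha\gamma}.$$

**Lemma 6** *Let $R$ be $C^1$ on $[0,1]$ with $R(1)=0$, and suppose that $p=-R'$ is positive and Lipschitz. Assume that*

$$e(\zeta):=\frac{\zeta p'(\zeta)}{p(\zeta)}\le\frac{1-\gamma}2\quad\text{a.e.} \tag{3.3.1}$$

*Then $T(z)=R(z^\gamma)^{1/\gamma}$ is the frontier of a convex labor service function $g$ with the following properties.*

*(i) On $(0,1)$, $g'$ is locally Lipschitz and $g^\rho$ is strictly convex. If $R$ is $C^\infty$ on $(0,1)$, so is $g$.*

*(ii) For $z\in(0,1)$, exactly one allocation $(\theta,l)$ attains $T(z)$. It is interior and continuous in $z$.*

**Proof.** Appendix. ■

Next we specify the maps to be realized. Put

$$\kappa=\frac{\alpha(1+\delta)}2,\qquad \varepsilon=\frac{\alpha(1-\delta)(1-\gamma)}{20},$$

so that $d<\kappa<\alpha$. Call a Lipschitz map $H:\mathbb R\to[0,1]$ *admissible* if it is constant on $(-\infty,0]$ and on $[1,\infty)$, and if, with $Y(s)=s-dH(s)$,

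$$H'\le\varepsilon,\qquad (Y\circ H)'\le\kappa\qquad\text{a.e.} \tag{3.3.2}$$

Both bounds are one-sided, so $H$ may decrease as steeply as we like.

**Theorem 7** *For every admissible $H$ there are a convex-concave $g$, a regular interval $I$ and an increasing bi-Lipschitz bijection $k:[0,1]\to I$ such that $h(k(s))=k(H(s))$. The function $g^\rho$ is strictly convex near the hours chosen at any state in $I$. If $H$ is $C^\infty$, then $k$ is a $C^\infty$ diffeomorphism, $g$ is $C^\infty$ on $(0,1]$, and $h$ and $V$ are $C^\infty$ on $I$.*

**Proof.** *Step 1: a candidate value function.* We solve (2.2.4) with $N=M+s$, where $M$ is a large constant. Let

$$D(s)=(1-\delta)M+s-\delta H(s),\qquad s_*=\delta H(0)-(1-\delta)M .$$

Then $D>0$ on $(s_*,\infty)$, and $|D-(1-\delta)M|\le1$ on $[0,1]$. For a constant $\bar x>0$ to be chosen later, define

$$x(s)=\bar x\exp\int_0^s\frac{Y'(\tau)}{\alpha D(\tau)}\,d\tau,\qquad \widetilde W(x(s))=\frac{(1-d)M+Y(s)}{1-\alpha}.$$

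We have $Y'\ge1-\varepsilon$, and $Y'=D'=1$ outside $[0,1]$. So $x(\cdot)$ is an increasing, locally bi-Lipschitz bijection of $(s_*,\infty)$ onto $(0,\infty)$. Differentiating gives $x\widetilde W'(x)=\alpha D(s)/(1-\alpha)$ at $x=x(s)$, almost everywhere. The right side is continuous, so $\widetilde W$ is $C^1$ and the formula holds everywhere.

Put $\widetilde N=\widetilde W-x\widetilde W'$. Substitution shows that, at $x=x(s)$,

$$\widetilde N(x)=M+s,\qquad \alpha\widetilde W(x)-x\widetilde W'(x)=d\,\widetilde N\big(x(H(s))\big). \tag{3.3.3}$$

In particular $\widetilde N$ is strictly increasing. Also, $\widetilde W$ extends continuously to $0$, with $\widetilde W(0)=M+s_*>0$.

*Step 2: the control is decreasing.* Let $\zeta(s)=x(H(s))/x(s)^\alpha$. Since $\ln x(s)$ is a $C^1$ function of $Y(s)$, the chain rule gives

$$-(\ln\zeta)'(s)=\frac{Y'(s)}{D(s)}-\frac{(Y\circ H)'(s)}{\alpha D(H(s))}\quad\text{a.e.}$$

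Outside $[0,1]$ this equals $1/D(s)$. On $[0,1]$, by (3.3.2) and for large $M$,

$$-(\ln\zeta)'\ \ge\ \frac{1-\varepsilon}{(1-\delta)M+1}-\frac{(1+\delta)/2}{(1-\delta)M-1}\ \ge\ \frac1{5M}. \tag{3.3.4}$$

So $\zeta(\cdot)$ is a decreasing, locally bi-Lipschitz bijection of $(s_*,\infty)$ onto $(0,\infty)$.

*Step 3: the return function.* Define

$$R(\zeta)=\min_{x>0}\frac{\widetilde W(x)-\delta\widetilde W(\zeta x^\alpha)}{x^\alpha},\qquad\zeta>0. \tag{3.3.5}$$

Take $\zeta=\zeta(s_0)$. By (3.3.3), as in (3.2.1), the derivative of the quotient at $x=x(s)$ has the sign of

$$\widetilde N\big(\zeta(s_0)x^\alpha\big)-\widetilde N\big(\zeta(s)x^\alpha\big),$$

which is the sign of $s-s_0$. The minimum is therefore attained at $x(s_0)$ and nowhere else. This minimizer is continuous in $\zeta$, so $R$ is $C^1$, and

$$p(\zeta(s))=-R'(\zeta(s))=\delta\widetilde W'\big(x(H(s))\big).$$

Thus $p$ is positive and Lipschitz. It is constant for $\zeta\le\zeta(1)$ and for $\zeta\ge\zeta(0)$, so $R$ extends to $0$ and is eventually negative. For $s\in[0,1]$ and large $M$,

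$$(1-\alpha)\,x(s)^\alpha R(\zeta(s))=(1-\delta)(1-d)M+Y(s)-\delta Y(H(s))>0.$$

Hence $R$ has a unique zero, and it exceeds $\zeta(0)$. Multiplying $\bar x$ by $\lambda$ multiplies this zero and $\zeta(\cdot)$ by $\lambda^{1-\alpha}$. We choose $\bar x$ so that the zero is $1$.

Next, a direct computation gives

$$\frac{d}{ds}\ln\widetilde W'(x(s))=\frac{D'(s)}{D(s)}-\frac{Y'(s)}{\alpha D(s)}=-\frac{1-\alpha}{\alpha D(s)} .$$

Therefore, almost everywhere,

$$e(\zeta(s))=\frac{(1-\alpha)H'(s)}{\alpha D(H(s))\,\big(-(\ln\zeta)'(s)\big)}\le\frac{10\,\varepsilon}{\alpha(1-\delta)}=\frac{1-\gamma}2 .$$

Here we used (3.3.2), (3.3.4) and $D(H(s))\ge(1-\delta)M/2$ on $[0,1]$, and $H'=0$ elsewhere. Lemma 6 now supplies a convex $g$ whose reduced return is $R|_{[0,1]}$.

*Step 4: verification.* By (3.3.5) and continuity,

$$\widetilde W(x)\ge x^\alpha R(\zeta)+\delta\widetilde W(\zeta x^\alpha)\qquad(x\ge0,\ 0\le\zeta\le1).$$

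The inequality is strict at $x=0$. For $x=x(s)$ and $\zeta>0$, equality holds exactly when $\zeta=\zeta(s)$.

Start from $x(s)$ with $s\in[0,1]$, and sum the inequality along a feasible path. Such paths are bounded, so the payoff is at most $\widetilde W(x(s))$. Equality holds only for the path $x(H^t(s))$, which is feasible because $\zeta(s)\le\zeta(0)<1$ on $[0,1]$.

With $k(s)=x(s)^{1/\gamma}$, the interval $I=k([0,1])$ is thus regular, $h(k(s))=k(H(s))$, and $V(k)=\widetilde W(k^\gamma)/\gamma$ on $I$.

*Step 5: the concave part.* The hours chosen on $I$ form a compact subset of $(0,1)$. Choose $l'<l''<1$ above this set. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,l']$ and to $0$ on $[l'',1]$. Let $\psi\ge0$ be smooth and positive exactly on $(l'',1]$, with $\int\psi<g'(l')$.

Keep $g$ on $[0,l']$ and continue it as a $C^1$ function with second derivative $\chi g''-\psi$. The new function is strictly increasing and convex-concave, and it lies below the old one. The optimal paths from $I$ keep their payoffs, and no other path gains, so Step 4 remains valid.

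If $H$ is $C^\infty$, then $x(\cdot)$ and $\zeta(\cdot)$ are $C^\infty$ with nonzero derivatives, and the smoothness assertions follow. ■

It remains to place an arbitrary map inside an admissible one.

**Lemma 8** *For every Lipschitz $F:[0,1]\to[0,1]$ there are an admissible $H$ and $\eta>0$ such that*

$$H^3(\eta+\eta s)=\eta+\eta F(s),\qquad 0\le s\le1 .$$

*The interval $[\eta,2\eta]$ and its first two images are disjoint subsets of $(0,1)$. If $F$ is $C^\infty$, so is $H$.*

**Proof.** Appendix. ■

We can now state the main result.

**Theorem 9** *Fix any $\alpha,\delta,\gamma\in(0,1)$.*

*(i) For every Lipschitz $F:[0,1]\to[0,1]$ there are a convex-concave labor service function $g$, a regular interval $I$ and a compact interval $J\subset I$ such that $J$, $h(J)$ and $h^2(J)$ are disjoint, $h^3(J)\subset J$, and $h^3|_J$ is conjugate to $F$. If $F$ is $C^\infty$, then $g$ is $C^\infty$ on $(0,1]$, and $h$, $V|_I$ and the conjugacy are $C^\infty$.*

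*(ii) There is a polynomial $F:[0,1]\to[0,1]$ such that, for every labor service function and every regular interval $I$, neither $h$ nor $h^2$, restricted to an invariant compact subinterval of $I$, is conjugate to $F$.*

**Proof.** Part (i) follows from Lemma 8 and Theorem 7, with $J=k([\eta,2\eta])$.

For (ii), take a Chebyshev polynomial, rescaled to $[0,1]$, with more than $2/(\alpha\delta^2)$ full decreasing branches. It is surjective and has several fixed points. Proposition 3 excludes $h$, and Theorem 5 excludes $h^2$. ■

The function $g$ depends on $F$ and on $\alpha,\delta,\gamma$, and the interval $I$ may be short. We do not claim that the dynamics persist when $g$ is perturbed.

## 4 Applications

### 4.1 Cycles and Entropy

The discount factor restrictions of the concave theory [9, 10, 12, 15] have no counterpart in this model.

**Corollary 10** *Fix $\alpha,\delta,\gamma\in(0,1)$ and $b>0$. There is a convex-concave $g$, smooth on $(0,1]$, with a regular interval on which $h$ has a cycle of least period three and topological entropy greater than $b$.*

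**Proof.** Apply Theorem 9(i) to a Chebyshev polynomial of degree $n$ with $\ln n>3b$. Its entropy is $\ln n$, so that of $h$ is at least $(\ln n)/3$. A fixed point of $F$ gives the cycle. ■

Periods and entropy are invariant under conjugacy. So for $b>\ln(1/\delta)$, no change in the way capital is measured turns this policy into the policy of a concave program of the kind studied in [10, 12] with the same discount factor.

### 4.2 The Classical Lagrangian

Combining the two stages of [18, Section 4.2], the planner's problem at $k$ is to maximize

$$u\big(y_1^\alpha g(l_1)^{1-\alpha}\big)+\delta V(k') \tag{4.2.1}$$

over the sectoral capital stocks $y_1,y_2$, the hours $l_1,l_2$ and next period's capital $k'$, subject to

$$y_1+y_2\le k,\qquad l_1+l_2\le1,\qquad k'\le y_2^\alpha l_2^{1-\alpha}.$$

**Corollary 11** *Take the economy constructed for Theorem 9(i) with $F$ smooth, and let $k\in J$. Restrict (4.2.1) to any sufficiently small compact box centered at the planner's choice. The data are then $C^\infty$, the solution is unique, and the linear independence constraint qualification (LICQ) holds. Nevertheless, the classical Lagrangian of the three constraints has a strictly positive duality gap.*

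**Proof.** All five variables are positive at the planner's choice, and $h(k)$ is interior to $I$. So the data are smooth near that point. Any slack could be used to raise consumption, so uniqueness follows from regularity and Lemma 6(ii). The variables $y_1$, $l_1$ and $k'$ each occur in a different constraint and in no other, which gives LICQ.

The box contains a strictly feasible point, so the dual infimum is attained, say at $\lambda$. If the gap were zero, the solution would maximize the Lagrangian at $\lambda$ over the box.

Put $\sigma=\alpha\gamma$ and $A=g^\rho$, so that period utility is $y_1^\sigma A(l_1)^{1-\sigma}/\gamma$. Let $u^*>0$ be its value at the solution $(y_1^*,l_1^*)$. Stationarity in $y_1$ gives $\lambda_1y_1^*=\sigma u^*$. Now vary $l_1$, set $y_1=y_1^*A(l_1)/A(l_1^*)$, and hold the other variables fixed. Up to a constant, the Lagrangian becomes

$$(1-\sigma)u^*\,\frac{A(l_1)}{A(l_1^*)}-\lambda_2l_1 .$$

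By Theorem 7 this is strictly convex near $l_1^*$, so it has no local maximum there. ■

LICQ is the strongest constraint qualification considered in [18]. Neither it, nor smoothness, nor uniqueness, nor localization rescues exactness of the Lagrangian in this model.

## 5 Appendix

**Proof of Proposition 2.** (i) Substituting $\ln k_{t+1}=\ln z_t+\alpha\ln k_t$, the payoff is

$$\frac{\alpha}{1-d}\ln k_0+\sum_t\delta^t\Big[\ln T(z_t)+\frac d{1-d}\ln z_t\Big].$$

All the terms depending on the controls are bounded above, which justifies the rearrangement. The bracket is maximized separately in each period, over a set that does not depend on $k_0$.

(ii) For $\gamma<0$, the function $W$ is the infimum of the series (2.2.3) over controls with finite payoff, and $C_0\ge T(0)^\gamma>0$. Hence $W(x)-T(0)^\gamma x^\alpha$ is concave, and $W$ is strictly concave.

An optimal $\zeta$ minimizes $R(\zeta)+\delta W(\zeta x^\alpha)/x^\alpha$. For $\zeta_1<\zeta_2$,

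$$\frac{W(\zeta_2x^\alpha)-W(\zeta_1x^\alpha)}{x^\alpha}=\int_{\zeta_1}^{\zeta_2}W'(tx^\alpha)\,dt$$

is strictly decreasing in $x$. So every selection of minimizers is nondecreasing in $x$. Both $x=k^\gamma$ and $\zeta=z^\gamma$ reverse order, which proves (ii).

In both cases optimal controls lie in $(0,1)$, so $h(k)=zk^\alpha$ is strictly increasing on a regular interval. ■

**Proof of Lemma 6.** Write $\zeta=z^\gamma$ and $q=-T'(z)=p\,(R/\zeta)^{1/\gamma-1}$. By (3.3.1),

$$\frac{d\ln q}{d\ln\zeta}=e-\Big(\frac1\gamma-1\Big)\Big(1+\frac{p\zeta}R\Big)<0 .$$

So $T$ is strictly convex. Its tangent at $z\in(0,1)$ meets the consumption and investment axes at

$$a(z)=T+zq=R^{1/\gamma-1}(R+p\zeta),\qquad b(z)=z+\frac Tq=\zeta^{1/\gamma-1}\,\frac{R+p\zeta}p .$$

As $z$ goes from $0$ to $1$, $a$ decreases from $T(0)$ to $0$ and $b$ increases from $0$ to $1$. Define

$$g(l)=\sup_{0<z<1}\ a(z)^\nu\Big(1-\frac{1-l}{b(z)^\nu}\Big),\qquad0\le l\le1 .$$

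This function is finite, convex and lower semicontinuous, and hence continuous. It vanishes at $0$ and is positive elsewhere, so it is strictly increasing.

*The frontier is at most $T$.* Take an allocation $(\theta,l)$ with $l>0$ and investment $z=\theta^\alpha(1-l)^{1-\alpha}$. Consider a positive term of the supremum, with intercepts $a,b$, and put $\tau=(1-l)/b^\nu\in[0,1)$. By Hölder's inequality and the convexity of $T$,

$$(1-\theta)^\alpha\big(a^\nu(1-\tau)\big)^{1-\alpha}\le a\big(1-\theta^\alpha\tau^{1-\alpha}\big)=a(1-z/b)\le T(z). \tag{5.0.1}$$

Taking the supremum shows that consumption is at most $T(z)$. For $l=0$ consumption is zero.

*The frontier is attained.* For $z\in(0,1)$, take

$$\theta=\frac z{b(z)}=\frac{p\zeta}{R+p\zeta},\qquad 1-l=L(z):=z\,b(z)^{\nu-1}.$$

With the term indexed by $z$ we have $\tau=\theta$, and equality holds throughout (5.0.1). The endpoints $z=0,1$ are immediate. So $T$ is the frontier of $g$, and the term indexed by $z$ supports $g$ at $1-L(z)$.

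The function $L$ is an increasing, locally bi-Lipschitz bijection of $(0,1)$, and the supporting slope $(a/b)^\nu=q^\nu$ is continuous. Hence

$$g(1-L(z))=a^{\nu-1}T,\qquad g'(1-L(z))=q^\nu .$$

This proves the regularity claims in (i). If an allocation with $l=1-L(\bar z)$ attains $T(z)$, then by (5.0.1) the tangent at $\bar z$ touches $T$ at $z$. So $\bar z=z$, which proves (ii).

*Convexity of $g^\rho$.* Since $1/\rho=1+\nu(1/\gamma-1)$, at $l=1-L(z)$ we have $g=R^{1/\rho}(R+p\zeta)^{\nu-1}$ and

$$g^{\rho-1}g'=p^\nu\,\zeta^{-\nu(1/\gamma-1)}\,(R+p\zeta)^{-(\nu-1)(1-\rho)} .$$

The logarithmic derivative of this expression with respect to $\ln\zeta$ is

$$e\,\big[\nu-(\nu-1)(1-\rho)\theta\big]-\nu(1/\gamma-1).$$

The bracket lies in $(0,\nu]$, so this is negative by (3.3.1). As $l$ decreases with $\zeta$, the derivative of $g^\rho$ is strictly increasing in $l$. ■

**Proof of Lemma 8.** Extend $F$ to a Lipschitz function from $\mathbb R$ to $[-1,2]$ that is constant on $(-\infty,-1/2]$ and on $[3/2,\infty)$, and smooth if $F$ is smooth. Let $\Lambda$ be its Lipschitz constant. Since $d<\kappa$, we can choose $\eta\in(0,1/8)$ and then $\xi\in(0,\eta/4)$ with

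$$d+4\eta(1+1/\varepsilon)<\kappa(1-7\eta),\qquad (2+1/\varepsilon)\Lambda\xi/\eta\le\kappa. \tag{5.0.2}$$

*The right part.* On $[1-4\eta,\infty)$ let $H$ be smooth and nonincreasing, equal to $1$ near $1-4\eta$ and to $0$ on a neighborhood of $[1,\infty)$, with

$$H(s)=\begin{cases}2-4\eta+\xi-s,& s\in[1-3\eta-\xi,\ 1-3\eta+2\xi],\\[2pt] 2\eta-(\eta/\xi)(s-1+\eta),& s\in[1-\eta,\ 1-\eta+\xi].\end{cases}$$

The prescribed values decrease from left to right, so such a function exists. It determines $Y$ on $B=[1-4\eta,1]$. There the function $G(s)=Y(s)+s/\varepsilon$ is smooth with positive derivative, and $G(B)$ has length $d+4\eta(1+1/\varepsilon)$.

*The left part.* For $s\le3\eta$ put

$$H(s)=1-3\eta+\xi F\Big(\frac{s-\eta}\eta\Big).$$

These values lie in an interval on which $G'=1+d+1/\varepsilon$. So $(G\circ H)'\le\kappa$ by (5.0.2). Also, $H$ is constant on $(-\infty,0]$ and near $3\eta$.

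*The middle part.* On $[3\eta,1-4\eta]$ put $H=G^{-1}\circ f$. Here $f$ is smooth and nondecreasing, constant near both ends, rises from $G(H(3\eta))$ to $G(1)$, and satisfies $f'\le\kappa$. The first inequality in (5.0.2) makes this possible.

On $(-\infty,1-4\eta]$ the map $H$ takes values in $B$, and

$$(Y\circ H)'+H'/\varepsilon=(G\circ H)'\le\kappa .$$

The two terms on the left have the same sign, so (3.3.2) holds there. In particular, $Y$ is increasing on all of $\mathbb R$. On $[1-4\eta,\infty)$ both $H$ and $Y\circ H$ are then nonincreasing. So $H$ is admissible.

Finally, for $s\in[0,1]$, three applications of $H$ give

$$\eta+\eta s\ \mapsto\ 1-3\eta+\xi F(s)\ \mapsto\ 1-\eta+\xi\big(1-F(s)\big)\ \mapsto\ \eta+\eta F(s).$$

The first three points lie in $[\eta,2\eta]$, $[1-3\eta,1-3\eta+\xi]$ and $[1-\eta,1-\eta+\xi]$, which are disjoint subsets of $(0,1)$. ■
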